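# A Sharp Polynomial Bound on the Gain From Feedback in Distinguishing Controlled Hidden Markov Models, With Application to Patch Clamp Experiments

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive patch clamp algorithms choose each voltage from the currents recorded so far. This paper determines the largest possible gain of such feedback over a protocol fixed in advance, measured by total variation distance. Consider two time-homogeneous controlled hidden Markov models with $D$ hidden states between them, in an experiment that can be restarted. We prove that the distance produced by any $n$-step feedback protocol is at most $Cn^{D-2}$ times the distance produced by $n$ repetitions of the best fixed voltage pattern of length $D-1$. The constant depends only on $D$. No mixing, filter stability, rank, or identifiability condition is needed. For every $D$ the exponent is optimal, even against all open-loop protocols with $n$ steps. It follows that $O(n^{2D-3})$ short sweeps can replace any successful $n$-step feedback test. For fixed finite voltage and output sets, $O(n^{4d-3})$ short sweeps calibrate a $d$-state model well enough to simulate every $n$-step feedback experiment to a fixed accuracy. These two exponents are optimal for sweeps of bounded length.**

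***Index Terms*—Controlled hidden Markov model (HMM), experimental effort, feedback, ion channel, Nernst potential, products of random matrices.**

## I. Introduction

An ion channel is a membrane protein that switches randomly between conducting and nonconducting conformations. The patch clamp technique [1] records the resulting current in noise, and the record is commonly described by a hidden Markov model (HMM) [2]. The applied voltage affects both the switching rates and the open-channel current. The experimenter therefore operates a *controlled* HMM.

Krishnamurthy and Yin [3] used this control to locate the Nernst potential, the voltage at which the open-channel current vanishes. Building on the random search method of [4], they choose each voltage from earlier data in order to spend less effort than a brute force scan. Their work raises a question that does not depend on a particular algorithm: *how much more can a feedback experiment reveal than an experiment planned in advance?*

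Ion channels make this question delicate. At the Nernst potential the open and closed levels coincide. The likelihood at that voltage does not depend on the switching rates, so the Fisher information is singular. In addition, a channel can stay in one gating mode for a time comparable to the whole recording. An answer that covers these cases cannot assume separation or fast mixing.

One result that needs no such assumption is classical. If two models with $d$ and $d'$ states give identical output laws for every input sequence of length $d+d'-1$, then no experiment can distinguish them [5]–[7]. This says nothing about models whose short output laws are only close. The quantitative results known to us, reviewed in Section II-B, either restrict the models or have constants that depend on the pair of models.

This paper proves a quantitative form of the classical theorem that is uniform over all models and has the optimal dependence on the duration of the experiment. Let $D=d+d'$. Let $F_n$ be the largest total variation distance between the two models that an $n$-step feedback protocol can produce. Let $R_n$ be the largest distance produced by $n$ independent repetitions of one voltage pattern of length $D-1$. Our main result is

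$$F_n\le C\,n^{D-2}R_n,$$

where $C$ depends only on $D$. Conversely, for every $D$ and all large $n$, there are models for which feedback beats every $n$-step open-loop protocol by a factor of order $n^{D-2}$.

Section II defines the models and protocols. Section III states the bound, its consequences for experimental effort, and an open-loop calibration algorithm. Section IV gives examples that attain the exponents, and Section V concludes. The proofs are in the Appendix.

## II. Controlled Ion Channel Model and Voltage Protocols

### A. Controlled HMM

Let $V$ be the set of controls, which we call voltages, and let $\mathcal Y$ be the set of observations. Both are arbitrary standard Borel spaces. A *model* $\theta$ with $d$ states consists of an initial probability row vector $\mu$ and a measurable kernel

$$K_v(i;dy,j)=P(Y_t\in dy,\ X_{t+1}=j\mid X_t=i,\ v_t=v).\tag{1}$$

The kernel does not depend on $t$. Given $(X_t,v_t)$, the pair $(Y_t,X_{t+1})$ is independent of the past.

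The ion channel model of [2], [3] is the special case in which $X_t$ has transition matrix $A(v_t)$ and

$$Y_t=I(v_t)\,\mathbf 1\{X_t\text{ is open}\}+\sigma(v_t)w_t,\tag{2}$$

where $w_t$ is standard white Gaussian noise. Since $V$ and $\mathcal Y$ are arbitrary, one step of (1) can also represent a whole voltage waveform and the batch of samples recorded during it. The number of steps then counts decisions, whatever the batch length.

### B. Feedback, Open-Loop, and Repeated-Sweep Protocols

A *feedback protocol* chooses $v_t$ as a measurable function of $Y_1,\dots,Y_{t-1}$ and an independent random seed. Before any step it may also order a *restart*, which redraws the state from the initial law. The protocol is *open-loop* if its voltages and restarts depend only on the seed. A *sweep* is a restart followed by a fixed voltage pattern.

Let $\theta$ and $\theta'$ have $d$ and $d'$ states, and put

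$$D=d+d',\qquad m=D-1.$$

We write $P$ and $Q$ for laws of the record, including the seed, under $\theta$ and $\theta'$. The two error probabilities of the best test sum to $1-\mathrm{TV}(P,Q)$, where $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The Hellinger distance is normalized by $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

Let $F_n$ and $O_n$ be the suprema of $\mathrm{TV}(P,Q)$ over all $n$-step feedback protocols and all $n$-step open-loop protocols, respectively. For $\mathbf v\in V^m$, let $P^{\mathbf v}$ and $Q^{\mathbf v}$ be the laws of one sweep. Define

$$R_n=\sup_{\mathbf v\in V^m}\mathrm{TV}\big((P^{\mathbf v})^{\otimes n},(Q^{\mathbf v})^{\otimes n}\big),\qquad h=\sup_{\mathbf v\in V^m}H(P^{\mathbf v},Q^{\mathbf v}).\tag{3}$$

Earlier comparisons between long and short experiments fall into three groups.

1) *Weak or absent memory:* For memoryless channels, adaptive inputs do not improve the error exponents of binary tests [8]. Abraham, Gassiat, and Naulet [9] bound the relative entropy of $n$ observations by a multiple of $n$ times the squared distance between laws of three observations. This is the closest inequality to ours that we know. It concerns uncontrolled two-state chains near independence, with finitely many outputs and emission probabilities bounded below.

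2) *Nondegeneracy or instance-dependent constants:* Spectral learning of HMMs [10] and learning of partially observed decision processes [11] have polynomial guarantees in terms of a smallest singular value. The recent inverse inequalities of [12] concern a fixed horizon and depend on the separation of the emission centers. Kiefer and Sistla [13] test two uncontrolled models in phases of length $d+d'$, with an error exponent computed from the pair.

3) *Frozen hidden variables:* Kwon *et al.* [14] control history-dependent policies by simpler ones in latent Markov decision processes. There the hidden variable stays fixed throughout an episode.

*Our Approach:* We measure a vector of signed state weights in two ways. One is its $\ell^1$ norm, which no protocol can increase on average. The other is a seminorm that records how visible the vector is in short sweeps. One step can multiply this seminorm by a constant, which by itself would permit exponential growth. Lemma 1 shows that the two properties together force polynomial growth. A separate treatment of the difference of the two likelihoods then gives the exact exponent.

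## III. Limits on Feedback and an Open-Loop Calibration Algorithm

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the numbers of states. Their values may change from line to line.

### A. Bound on the Gain From Feedback

*Theorem 1:* For any two models of the form (1) with $D$ states in total, and every $n\ge1$,

$$F_n\le C\,n^{D-2}R_n.\tag{4}$$

The case $R_n=0$ is the classical equivalence theorem. The constant in (4) does not depend on $V$, $\mathcal Y$, the noise laws, or the transition probabilities. In particular, (4) holds uniformly near the Nernst potential and for arbitrarily slow gating. The best pattern in (3) may depend on the two models.

*Remark:* The analysis in [3] treats successive batches as independent experiments. If a batch is taken as one step, this amounts to one-state models, so $D=2$. For a test between two given models, feedback across independent batches therefore gains at most a universal factor over the best fixed voltage. A gain that grows with $n$ requires the hidden state to persist from one decision to the next.

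### B. Consequences for Experimental Effort

*Theorem 2:* In the setting of Theorem 1, the following hold.

- (a) For $n\ge D-1$, we have $F_n\le Cn^{D-2}O_n$.
- (b) For $n\ge1$, we have $F_n\le Cn^{D-3/2}h$. If $F_n\ge1/2$, then $R_N\ge1/2$ for some $N\le Cn^{2D-3}$.
- (c) For $D-1\le k\le n$, we have $F_n\le C(n/k)^{D-1}F_k$.

Part (a) compares feedback and open-loop protocols at equal effort. Part (b) compares effort at equal reliability. Part (c) says that a difference between two models cannot emerge abruptly as the experiment is lengthened. It is an analog, for controlled HMMs, of Turán's inequality for exponential sums (see [15]).

### C. Open-Loop Calibration Algorithm

We now let the model be unknown. Suppose that the voltage grid $V$ is finite and that the current is digitized, so that $\mathcal Y$ is finite. Let $\Theta$ be any set of models with at most $d$ states. Write $P_\vartheta^{\mathbf v}$ for the law of a sweep under $\vartheta\in\Theta$.

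*Algorithm 1: [Calibration by Short Sweeps]*

- `Step 1`: (Recording.) For every $\mathbf v\in V^{2d-1}$, record $N$ sweeps and form their empirical law $\hat P^{\mathbf v}$.
- `Step 2`: (Fitting.) Choose $\hat\theta\in\Theta$ that minimizes $\max_{\mathbf v}H(\hat P^{\mathbf v},P_\vartheta^{\mathbf v})$ over $\vartheta\in\Theta$ to within $N^{-1/2}$.
- `Step 3`: (Simulation.) Run any desired feedback protocol on the fitted model $\hat\theta$.

*Theorem 3:* Let $V$ and $\mathcal Y$ be finite, and let the true model $\theta$ belong to $\Theta$. Then for all $n,N\ge1$,

$$\mathbf E\,F_n(\hat\theta,\theta)\le C\left(\frac{(|V||\mathcal Y|)^{2d-1}\,n^{4d-3}}{N}\right)^{1/2}.\tag{5}$$

Suppose, for example, that some adaptive procedure finds the Nernst potential in $n$ steps with probability at least $1-\alpha$. Choose $N$ so that the right side of (5) is at most $\varepsilon$. Running that procedure in Step 3 then gives the true Nernst potential with probability at least $1-\alpha-\varepsilon$, although no feedback was applied to the patch. Theorem 3 concerns the amount of data. We make no claim about the computational cost of Step 2.

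## IV. Extremal Examples—Optimality of the Exponents

We give three pairs of models, each depending on $n$.

*Example 1 (Event-triggered voltage steps):* This is a stochastic version of Moore's combination lock [16]. Let $V=\{0,1\}$, $\mathcal Y=\{0,1,2\}$, and $d=D-1$. In both models a *tick* occurs at each step with probability $1/n$, independently of the past. Model $\theta'$ has one state and outputs 1 on a tick and 0 otherwise.

Model $\theta$ has states $1,\dots,d$ and starts in state 1. Call the voltage *matched* to state $i$ if $v\equiv i\pmod 2$. An unmatched voltage sends the state to 1. Under a matched voltage, a tick moves a state $i<d$ to $i+1$, and otherwise the state stays where it is. The output is as in $\theta'$, except that a tick in state $d$ under a matched voltage is reported as 2.

*Example 2 (Slow channel near its Nernst potential):* Use (2) with one voltage, $\sigma=1$, and $I=n^{-1/2}$. Model $\theta'$ has a single closed state. Model $\theta$ has states $1,\dots,d$, where $d=D-1$, and starts in state 1. A state $i<d$ is closed, moves to $i+1$ with probability $1/n$, and otherwise stays. State $d$ is open and absorbing.

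*Example 3 (Nearly equal dwell-time laws):* There is one voltage, $\mathcal Y=\{0,1\}$, and $m=2d-1$. The states of $\theta$ are the even integers in $\{0,\dots,m\}$, and those of $\theta'$ are the odd ones. In each model, state $i$ has initial probability $2^{1-m}\binom mi$. With probability $(i+1)/n$, state $i$ outputs 1 and is redrawn from the initial law. Otherwise it outputs 0 and stays. Moment matching of this kind is a standard device for mixtures; see [17].

*Theorem 4:* Fix $D\ge2$ in Examples 1 and 2, and $d\ge1$ in Example 3. For all sufficiently large $n$, each example has $F_n\ge c$. Moreover:

- (a) In Example 1, $O_N\le Nn^{-(D-1)}$ and $F_N\le(N/n)^{D-1}$ for all $N$.
- (b) In Example 2, $h^2\le2n^{-(2D-3)}$.
- (c) In Example 3, sweeps of length $2d-2$ have the same law under both models. For each fixed $L$, sweeps of length $L$ have squared Hellinger distance at most $C_{d,L}\,n^{-(4d-3)}$.

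Part (a) shows that the exponents in Theorem 1 and Theorem 2(a), (c) are optimal for every $D$. By restarting a bounded number of times, the distance $c$ can be raised to $1/2$. Part (b) therefore shows that both exponents in Theorem 2(b) are optimal, already within the Gaussian ion channel model (2).

Part (c) shows that the pattern length $2d-1$ cannot be shortened for pairs of $d$-state models. It also shows that the exponent $4d-3$ in (5) is optimal. Indeed, suppose an estimator has $\mathbf E F_n(\hat\theta,\vartheta)\le c/8$ for both models $\vartheta$ of Example 3. Selecting the model nearer to $\hat\theta$ in the pseudometric $F_n$ gives a test with both errors at most $1/4$. With sweeps of bounded length, such a test needs at least a constant multiple of $n^{4d-3}$ sweeps.

## V. Conclusions and Extensions

For two controlled HMMs with $D$ states in total and restarts allowed, the largest factor by which feedback can increase the total variation distance in $n\ge D-1$ steps has order $n^{D-2}$. The worst-case cost of replacing a feedback test by sweeps of length $D-1$ has order $n^{2D-3}$. Neither upper bound requires any regularity of the models.

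Three questions remain. First, if open-loop sweeps may be arbitrarily long, Theorems 2(b) and 4(a) place the exponent for effort at equal reliability between $D-1$ and $2D-3$, but do not determine it for $D\ge3$. Second, Example 1 is not of the Gaussian form (2). We have not determined the largest gain over unrestricted open-loop protocols within that subclass. Third, our constants grow rapidly with $D$, and we have not tried to optimize them.

## Appendix

### A. Two Lemmas

Linear maps act on row vectors from the right. We write $L_{s,t}=L_{s+1}\cdots L_t$, with $L_{t,t}$ the identity.

The idea of comparing two norms through a diagonal change of scale comes from Bochi's work on the joint spectral radius [18]. Polynomial growth bounds for deterministic matrix products are discussed in [19], and we claim no priority for the deterministic case of the next lemma. We need a version for adapted random maps that is uniform in the two norms.

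*Lemma 1:* Let a real vector space of dimension $k\ge1$ carry a norm $|\cdot|$ and a seminorm $\|\cdot\|$. Let $L_1,\dots,L_n$ be random linear maps adapted to a filtration $(\mathcal F_t)$. Suppose that $1\le M\le K$ and that, for all vectors $x$,

$$\mathbf E\big[|xL_{s,t}|\,\big|\,\mathcal F_s\big]\le M|x|,\qquad 0\le s\le t\le n,\tag{6}$$

$$\mathbf E\big[\|xL_t\|\,\big|\,\mathcal F_{t-1}\big]\le K\|x\|,\qquad 1\le t\le n.\tag{7}$$

Then the following hold with a constant $C_1=C_1(k,M)$.

- (i) $\mathbf E\|xL_{0,n}\|\le C_1(Kn)^{k-1}\|x\|$.
- (ii) Suppose that $\|\cdot\|\le\Lambda|\cdot|$ everywhere and $\|\cdot\|\ge\lambda|\cdot|$ on a two-dimensional subspace, with $\lambda>0$. Then one factor $Kn$ in (i) can be replaced by $\Lambda/\lambda$.
- (iii) Suppose that (6) holds with $\max_{s\le t\le n}$ inside the expectation. Then $\mathbf E\max_{t\le n}\|xL_{0,t}\|$ obeys the bound in (i).

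*Proof:* Replacing $\|\cdot\|$ by $\|\cdot\|+\varepsilon|\cdot|$ preserves (7). Letting $\varepsilon\downarrow0$ at the end, we may assume that $\|\cdot\|$ is a norm.

By John's theorem, each norm is within a factor $\sqrt k$ of a Euclidean norm. Two Euclidean norms can be diagonalized simultaneously. Hence, at the cost of factors depending only on $k$, we may assume that

$$|x|=\sum_i|x_i|,\qquad \|x\|=\sum_i s_i|x_i|,\qquad 0<s_1\le\dots\le s_k.$$

For a matrix, let $|L|$ be the sum of the absolute values of its entries. This norm is submultiplicative. After enlarging $M$ and $K$ by factors depending on $k$, we have

$$\mathbf E\big[|L_{s,t}|\,\big|\,\mathcal F_s\big]\le M,\qquad \mathbf E\big[|L_t(i,j)|\,\big|\,\mathcal F_{t-1}\big]\le K\frac{s_i}{s_j}.\tag{8}$$

Call an adapted sequence *$M$-stable* if it satisfies the first inequality in (8).

*Step 1: Small perturbations preserve stability.* Let $(T_t)$ be $M$-stable. Let $\tilde T_t=T_t+E_t$ be adapted, with $\mathbf E[|E_t|\mid\mathcal F_{t-1}]\le k^2/n$. We have

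$$\tilde T_{s,t}=T_{s,t}+\sum_{j=s+1}^t\tilde T_{s,j-1}E_jT_{j,t}.\tag{9}$$

Put $a_t=\mathbf E[|\tilde T_{s,t}|\mid\mathcal F_s]$. Conditioning the $j$th term first on $\mathcal F_j$ and then on $\mathcal F_{j-1}$ gives

$$a_t\le M+\frac{Mk^2}{n}\sum_{j=s}^{t-1}a_j.$$

By Gronwall's inequality, $(\tilde T_t)$ is $M\exp(k^2M)$-stable. If the stability of $(T_t)$ holds with the maximum over $t$ inside the expectation, taking that maximum in (9) gives the same property for $(\tilde T_t)$.

*Step 2: Removing the entries that cross large gaps.* Divide $1,\dots,k$ into consecutive groups by cutting after each $l$ with $s_{l+1}/s_l>Kn$. Let $E_t$ consist of those entries $L_t(i,j)$ for which $j$ lies in a later group than $i$. Put $T_t=L_t-E_t$.

By (8), each entry of $E_t$ has conditional absolute mean at most $1/n$. Step 1 shows that $(T_t)$ is $M_1$-stable, with $M_1=M_1(k,M)$. The matrices $T_t$ and their products are block lower triangular.

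*Step 3: Rescaling.* Define $w_1=1$ and

$$\frac{w_{l+1}}{w_l}=\max\Big\{1,\frac{s_{l+1}}{Kn\,s_l}\Big\}.$$

Put $W=\mathrm{diag}(w_i)$. For any matrix $L$, let $\hat L=W^{-1}LW$, so that $\hat L(i,j)=L(i,j)w_j/w_i$.

The weights $w_i$ are nondecreasing and constant on each group. This conjugation therefore enlarges no entry of a block lower triangular matrix, and $(\hat T_t)$ is $M_1$-stable. If $j$ lies in a later group than $i$, then $w_j/w_i\le s_j/(Kn\,s_i)$. Thus each entry of $\hat E_t$ also has conditional absolute mean at most $1/n$. A second use of Step 1 shows that $(\hat L_t)$ is $M_2$-stable, with $M_2=M_2(k,M)$.

The numbers $\rho_i=s_i/w_i$ are nondecreasing, so

$$\|xL_{0,t}\|\le\rho_k|xW\hat L_{0,t}|\le\frac{\rho_k}{\rho_1}\|x\|\,|\hat L_{0,t}|,\qquad \frac{\rho_k}{\rho_1}=\prod_{l=1}^{k-1}\min\Big\{\frac{s_{l+1}}{s_l},Kn\Big\}.$$

This proves (i) and (iii).

In (ii), the two-dimensional subspace contains a nonzero vector with $x_k=0$. Up to factors depending on $k$, it follows that $s_{k-1}\ge\lambda$, while $s_k\le\Lambda$. This bounds the last factor of the product. ∎

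The second lemma is an elementary characteristic function estimate.

*Lemma 2:* Let $|u|\le1$, $\mathbf E_Pu^2\le1/n$, and $\mathbf E_Qu^2\le1/n$. Put $\gamma=|\mathbf E_Pu-\mathbf E_Qu|$. Then

$$\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\ge\tfrac1{64}\min\{1,n\gamma\}.$$

*Proof:* Assume $\gamma>0$ and put $\tau=\frac18\min\{1,1/(n\gamma)\}$. The function $\xi=\sqrt{1-\tau^2u^2}+\mathrm i\tau u$ has modulus one. Let $a=\mathbf E_P\xi$ and $b=\mathbf E_Q\xi$.

Both real parts lie in $[1-\tau^2/n,1]$, and the imaginary parts differ by $\tau\gamma$. Hence $|b|^n\ge63/64$, and $\zeta=(a-b)/b$ satisfies $\tau\gamma\le|\zeta|\le1/(7n)$. The binomial expansion gives $|(1+\zeta)^n-1|\ge n|\zeta|/2$. Testing with the product of $n$ copies of $\xi$, we obtain

$$2\,\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\ge|a^n-b^n|\ge n\tau\gamma/4=\tfrac1{32}\min\{1,n\gamma\}.\qquad∎$$

### B. Proof of Theorem 1

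*Step 1: Linear representation.* Regard "restart, then apply $v$" as an additional control. It has a kernel of the form (1). A sweep of length $m$ in the enlarged control set splits into at most $m$ independent ordinary sweeps, each of length at most $m$. The enlargement therefore multiplies $R_n$ by at most $m$, and we need not consider restarts separately. We may also assume $R_n<1/64$, since otherwise (4) follows from $F_n\le1$.

List the $D$ states with those of $\theta$ first. Let $\nu_v$ be the average of their $D$ observation laws at voltage $v$. Let $B_v(y)$ be the nonnegative block diagonal $D\times D$ matrix of densities of the two kernels with respect to $\nu_v$. Its $i$th row sum $f_{v,i}(y)$ is the observation density of state $i$. Thus

$$0\le f_{v,i}\le D,\qquad \int f_{v,i}\,d\nu_v=1,\qquad \frac1D\sum_if_{v,i}=1.\tag{10}$$

Let $|\cdot|$ be the $\ell^1$ norm on row vectors, and let $e_i$ be the unit row vectors. Let $\beta$ be the column vector equal to $+1$ on the states of $\theta$ and $-1$ on those of $\theta'$. Put

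$$z=(\mu,\mu'),\qquad \mathcal H=\{x\in\mathbb R^D:x\beta=0\}.$$

Then $z\in\mathcal H$ and $\dim\mathcal H=m$.

Fix a feedback protocol. In this proof, $\mathbf E$ refers to the experiment in which that protocol is run with $Y_t$ drawn from $\nu_{v_t}$ given the past. Let $\mathcal F_t$ be generated by the seed and $Y_1,\dots,Y_t$. Put $B_t=B_{v_t}(Y_t)$ and $Z_t=zB_{0,t}$. The sums of the two blocks of $Z_n$ are the likelihoods of the two models, so

$$2\,\mathrm{TV}(P,Q)=\mathbf E|Z_n\beta|.\tag{11}$$

Since $B_v\ge0$ and $\int B_v\,d\nu_v$ is stochastic, $(B_t)$ satisfies (6) with $M=1$.

*Step 2: A seminorm determined by short sweeps.* Define

$$\mathcal G_v=\Big\{g:\ |g|\le\sqrt n,\ \int g^2d\nu_v\le1\Big\},$$

$$\mathcal B=\Big\{\int gB_v\,d\nu_v:\ v\in V,\ |g|\le1\Big\},\qquad \Phi=\Big\{\int gB_v\beta\,d\nu_v:\ v\in V,\ g\in\mathcal G_v\Big\}.$$

For $G\in\mathcal B$, we have $|xG|\le|x|$ and $G\beta\in\Phi$. For $\phi\in\Phi$, (10) and the Cauchy–Schwarz inequality give $|x\phi|\le\sqrt D|x|$.

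Define the projection $\Pi$ onto $\mathcal H$ by $x\Pi=x-(x\beta)e_1$. It satisfies $|x\Pi|\le2|x|$. Hence $\mathcal S=\{G\Pi/2:G\in\mathcal B\}$ consists of maps of $\mathcal H$ with norm at most one. For $0<r\le1$ and $x\in\mathcal H$, put

$$\|x\|_0=\sup\big\{r^j|xS_1\cdots S_j\phi|:\ j\ge0,\ S_i\in\mathcal S,\ \phi\in\Phi\big\}.\tag{12}$$

This seminorm satisfies $\|x\|_0\le\sqrt D|x|$ and $\|xS\|_0\le r^{-1}\|x\|_0$ for $S\in\mathcal S$. Apply Lemma 1(i) to $m$ deterministic maps, with $k=m$, $M=1$, and $K=1/r$. It gives

$$r^m\|xS_1\cdots S_m\|_0\le C_1m^{m-1}r\,\|x\|_0.$$

Fix $r=r(D)$ so that $C_1m^{m-1}r\le1/2$. Every term of (12) with $j\ge m$ is then at most $\|x\|_0/2$. The supremum can therefore be restricted to $j\le m-1$.

Let $j\le m-1$, $G_1,\dots,G_j\in\mathcal B$, and $\phi\in\Phi$. The number $zG_1\cdots G_j\phi$ is the difference between the expectations, under the two models, of a statistic

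$$g_1(Y_1)\cdots g_j(Y_j)\,g(Y_{j+1})$$

of one sweep of length $m$. This statistic is bounded by $\sqrt n$. By (10), its second moment is at most $D$ under either model. Divide it by $\sqrt{Dn}$ and apply Lemma 2. Since $R_n<1/64$, we obtain

$$|zG_1\cdots G_j\phi|\le64\sqrt{D/n}\;R_n.\tag{13}$$

Expanding the projections gives

$$zG_1\Pi\cdots G_j\Pi\phi=zG_1\cdots G_j\phi-\sum_{i=1}^j(zG_1\cdots G_i\beta)\,(e_1G_{i+1}\Pi\cdots G_j\Pi\phi).$$

Because $G_i\beta\in\Phi$, (13) bounds the first factor of each summand. The second factor is at most $2^{j-i}\sqrt D$ in absolute value. Consequently,

$$\|z\|_0\le Cn^{-1/2}R_n.\tag{14}$$

*Step 3: One-step growth of the seminorm.* Extend the seminorm to $\mathbb R^D$ by

$$\|x\|=|x\beta|+\|x\Pi\|_0.$$

It agrees with $\|\cdot\|_0$ on $\mathcal H$, and $\|x\|\le(1+2\sqrt D)|x|$. For $x\in\mathcal H$ and $G\in\mathcal B$,

$$\|xG\|=|xG\beta|+\|xG\Pi\|_0\le(1+2/r)\|x\|.$$

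Writing a general $x$ as $x\Pi+(x\beta)e_1$ gives $\|xG\|\le C\|x\|$ on all of $\mathbb R^D$.

By Auerbach's lemma, applied modulo the null space of the seminorm, there are at most $D$ column vectors $\psi_i$ with

$$\max_i|x\psi_i|\le\|x\|\le\sum_i|x\psi_i|.$$

Taking $g$ to be the sign of $xB_v(y)\psi_i$ shows that $\int|xB_v\psi_i|\,d\nu_v=xG\psi_i$ for some $G\in\mathcal B$. Summing over $i$ gives

$$\int\|xB_v(y)\|\,\nu_v(dy)\le C\|x\|\quad\text{for all }v\in V.\tag{15}$$

Thus $(B_t)$ satisfies (7) with a constant depending only on $D$.

By (11) and (14), it remains to prove

$$\mathbf E|Z_n\beta|\le Cn^{D-3/2}\|z\|.\tag{16}$$

We distinguish two cases according to the size of

$$\eta=\max\{\|x\|:x\in\mathcal H,\ |x|=1\}.$$

*Step 4: The case $\eta\ge n^{-1/2}$.* Let $x_*$ attain this maximum. For real $a$ and $b$,

$$\|ax_*+be_1\|=\eta|a|+|b|\ge n^{-1/2}|ax_*+be_1|.$$

Lemma 1(ii) applies with $k=D$, $\lambda=n^{-1/2}$, and $\Lambda=1+2\sqrt D$. It gives $\mathbf E\|Z_n\|\le Cn^{D-2}\sqrt n\,\|z\|$, which implies (16).

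*Step 5: The case $\eta<n^{-1/2}$.* We first show that all observation densities are close to one. The vector $x=\beta_ie_i-D^{-1}\sum_j\beta_je_j$ lies in $\mathcal H$, has $|x|\le2$, and satisfies $xB_v\beta=f_{v,i}-1$. Hence

$$\Big|\int g(f_{v,i}-1)\,d\nu_v\Big|<\frac2{\sqrt n}\qquad\text{for all }g\in\mathcal G_v.$$

If the $L^2(\nu_v)$ norm of $f_{v,i}-1$ exceeded $D/\sqrt n$, then $f_{v,i}-1$ divided by that norm would belong to $\mathcal G_v$. This would contradict the last inequality, since $D\ge2$. Therefore every convex combination $f$ of $f_{v,1},\dots,f_{v,D}$ satisfies

$$\int(f-1)^2d\nu_v\le D^2/n.\tag{17}$$

For fixed $i$ and $s$, the process $|e_iB_{s,t}|$, $t\ge s$, is a nonnegative martingale. At each step it is multiplied by such a convex combination, evaluated at $Y_t$. Its conditional second moment given $\mathcal F_s$ is therefore at most $\exp(D^2)$. Doob's $L^2$ inequality gives

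$$\mathbf E\Big[\max_{s\le t\le n}|xB_{s,t}|\,\Big|\,\mathcal F_s\Big]\le2\exp(D^2/2)\,|x|.\tag{18}$$

Next we remove one dimension by using the filter of $\theta'$. Put $\omega_0=(0,\mu')$, $q_t=|\omega_{t-1}B_t|$, and $\omega_t=\omega_{t-1}B_t/q_t$. If $q_t=0$, put $\omega_t=\omega_0$. In all cases $\omega_{t-1}B_t=q_t\omega_t$ and $\omega_t\beta=-1$.

Define a random projection onto $\mathcal H$ by $x\Pi_t=x+(x\beta)\omega_t$. It satisfies

$$\omega_t\Pi_t=0,\qquad |x\Pi_t|\le2|x|,\qquad \|x\Pi_t\|\le C\|x\|.$$

The first identity implies $\Pi_{t-1}B_t\Pi_t=B_t\Pi_t$. Thus the maps $L_t=B_t\Pi_t$ of $\mathcal H$ satisfy $L_{s,t}=B_{s,t}\Pi_t$ on $\mathcal H$. By (15) and (18), Lemma 1(iii) applies to them in dimension $D-1$. With $U_t=Z_t\Pi_t=zL_{0,t}$, it gives

$$\mathbf E\max_{t\le n}\|U_t\|\le Cn^{D-2}\|z\|.\tag{19}$$

It remains to recover the scalar $b_t=Z_t\beta$ at the cost of a factor $\sqrt n$. Since $Z_{t-1}=U_{t-1}-b_{t-1}\omega_{t-1}$, we have

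$$b_t=q_tb_{t-1}+\delta_t(Y_t),\qquad \delta_t(y)=U_{t-1}B_{v_t}(y)\beta,\qquad b_0=0.\tag{20}$$

Put $\kappa_0=0$ and $\kappa_t=\max_{j<t}\|U_j\|$. Condition on $\mathcal F_{t-1}$ and write $\nu=\nu_{v_t}$. Then $\int\delta_t\,d\nu=U_{t-1}\beta=0$, and

$$\Big|\int g\delta_t\,d\nu\Big|\le\kappa_t\qquad\text{for all }g\in\mathcal G_{v_t}.\tag{21}$$

Let $A=\{|\delta_t|>\kappa_t\sqrt n\}$. We use (21) three times.

- We have $\nu(A)\le1/n$. Otherwise $g=\nu(A)^{-1/2}\,\mathrm{sign}(\delta_t)\mathbf 1_A$ would violate (21).
- Taking $g=\sqrt n\,\mathrm{sign}(\delta_t)\mathbf 1_A$ then gives $\int_A|\delta_t|\,d\nu\le\kappa_t/\sqrt n$.
- The $L^2$ norm of $\delta_t\mathbf 1_{A^c}$ is at most $\kappa_t$. Otherwise this function, divided by its norm, would belong to $\mathcal G_{v_t}$ and violate (21).

After centering the part on $A^c$, we obtain a decomposition $\delta_t=\delta'+\delta''$ with

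$$\int\delta'\,d\nu=0,\qquad \int(\delta')^2d\nu\le\kappa_t^2,\qquad \int|\delta''|\,d\nu\le\frac{2\kappa_t}{\sqrt n}.$$

By (17), the variable $(q_t-1)b_{t-1}+\delta'(Y_t)$ has conditional mean zero and conditional second moment at most $2D^2b_{t-1}^2/n+2\kappa_t^2$.

Define $J_t=\big(b_t^2+2(n-t)\kappa_t^2\big)^{1/2}$. By (20), the triangle inequality, and Jensen's inequality,

$$\begin{aligned}\mathbf E[J_t\mid\mathcal F_{t-1}]&\le\Big(\big(1+\tfrac{2D^2}n\big)b_{t-1}^2+2(n-t+1)\kappa_t^2\Big)^{1/2}+\frac{2\kappa_t}{\sqrt n}\\&\le\big(1+\tfrac{D^2}n\big)\Big(J_{t-1}+\sqrt{2n}\,(\kappa_t-\kappa_{t-1})\Big)+\frac{2\kappa_t}{\sqrt n}.\end{aligned}$$

Since $J_0=0$ and $J_n=|b_n|$, iteration gives

$$\mathbf E|b_n|\le(2+\sqrt2)\exp(D^2)\,\sqrt n\;\mathbf E\kappa_n.$$

Together with (19), this proves (16). None of the constants depends on the protocol, so (4) follows. ∎

### C. Proof of Theorem 2

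(a) Let $k=\lfloor n/m\rfloor\ge n/(2m)$. Total variation is subadditive over independent repetitions, so $R_n\le2mR_k$. Since $k$ sweeps use at most $n$ steps, $R_k\le O_n$. Now apply Theorem 1.

(b) We use the standard relations

$$H^2\le\mathrm{TV}\le\sqrt2\,H,\qquad 1-H^2(P^{\otimes N},Q^{\otimes N})=(1-H^2(P,Q))^N.$$

They give $R_n\le\sqrt{2n}\,h$, and the first assertion follows from Theorem 1. If $F_n\ge1/2$, then $h^{-2}\le Cn^{2D-3}$. For $N=\lceil h^{-2}\rceil$, we have $R_N\ge1-(1-h^2)^N>1/2$.

(c) Fix an $n$-step protocol and put $b=\lfloor k/m\rfloor$. Group the steps into $n'=\lceil n/b\rceil\le4mn/k$ blocks of length $b$, extending the protocol arbitrarily if necessary.

The block index, the seed, and the preceding observations determine a $b$-step feedback rule. Take this triple as a new control, and take the $b$ outputs as a new observation. This defines two models of the form (1) on the same states. Any pattern of $m$ new controls is a feedback protocol for the original models with $mb\le k$ steps. The value of $R_{n'}$ for the new models is therefore at most $n'F_k$. Theorem 1 bounds the distance produced by the fixed protocol by $C(n')^{D-1}F_k$. ∎

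### D. Proof of Theorem 3

For each pattern, summing over the output words $w$ of positive probability,

$$\mathbf EH^2(\hat P^{\mathbf v},P_\theta^{\mathbf v})\le\sum_w\frac{\mathrm{Var}\,\hat P^{\mathbf v}(w)}{P_\theta^{\mathbf v}(w)}\le\frac{|\mathcal Y|^{2d-1}}N.$$

The choice of $\hat\theta$ and the triangle inequality give

$$\max_{\mathbf v}H(P_{\hat\theta}^{\mathbf v},P_\theta^{\mathbf v})\le2\max_{\mathbf v}H(\hat P^{\mathbf v},P_\theta^{\mathbf v})+N^{-1/2}.$$

The right side has expectation at most $3\big((|V||\mathcal Y|)^{2d-1}/N\big)^{1/2}$.

The pair $(\hat\theta,\theta)$ has $D\le2d$ states in total. Passing to a shorter sweep cannot increase the Hellinger distance, so the left side bounds $h$ for this pair. Theorem 2(b) now gives (5). ∎

### E. Proof of Theorem 4

(a) Consider the feedback protocol that applies the voltage $(1+\text{number of earlier ticks})\bmod2$. Under $\theta$, it keeps the voltage matched up to the $d$th tick, which is reported as 2. Under $\theta'$, the symbol 2 never occurs. Hence

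$$F_n\ge P\big(\mathrm{Bin}(n,1/n)\ge d\big)\ge c.$$

For the upper bounds, couple the two models by using the same seed and the same ticks. Their records agree until a 2 occurs. This requires at least $d$ ticks, so $F_N\le\binom Nd n^{-d}\le(N/n)^{D-1}$.

Now fix an open-loop protocol and its seed, and suppose that a 2 occurs at time $t$. A state $i\ge2$ can be entered only on a tick under the voltage matched to $i-1$. It is retained only under the other voltage. The most recent entry into state $d$ therefore occurred at the last time before $t$ at which the voltage differed from $v_t$. Repeating this argument determines the entry times into $d-1,\dots,2$.

Thus ticks must occur at $d$ distinct times that are determined by $t$ and the voltage sequence. This has probability at most $n^{-d}$. Summing over $t\le N$ gives $O_N\le Nn^{-(D-1)}$.

(b) In a sweep of length $m=d$, the channel can be open only at the last step, and this happens with probability $n^{-(d-1)}$. Therefore

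$$h^2\le\chi^2(P^{\mathbf v}\,\|\,Q^{\mathbf v})=n^{-2(d-1)}\big(\exp(1/n)-1\big)\le2n^{-(2D-3)}.$$

In a run of length $n$, the statistic $n^{-1/2}\sum_tY_t$ is standard normal under $\theta'$. Under $\theta$, it has an additional independent nonnegative shift. This shift is at least $1/2$ with probability at least $P(\mathrm{Bin}(\lfloor n/2\rfloor,1/n)\ge d-1)\ge c$. Testing the sign of the statistic gives $F_n\ge c$.

(c) Let $S(k)$ and $S'(k)$ be the probabilities that the first $k$ outputs are zero. Then

$$S(k)-S'(k)=2^{1-m}\sum_{i=0}^m(-1)^i\binom mi\Big(1-\frac{i+1}n\Big)^k.\tag{22}$$

At $k=n$, this converges to $2^{1-m}e^{-1}(1-e^{-1})^m>0$ as $n\to\infty$. Hence $F_n\ge c$ for large $n$.

An $m$th finite difference annihilates polynomials of degree less than $m$. Thus (22) vanishes for $k<m$ and is $O(n^{-m})$ for each fixed $k$.

Both output processes renew after each 1. The probability of a word with $j$ ones is therefore a product of $j$ gap probabilities $S(k-1)-S(k)$ and one factor $S(k')$, where all arguments are at most the length of the word. It follows that words shorter than $m=2d-1$ have equal probabilities under the two models.

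For words of a fixed length $L$, each gap probability has order $1/n$, and the last factor has order one. A word with $j$ ones thus has probability of order $n^{-j}$. Its probabilities under the two models differ by $O(n^{-m})$ if $j=0$, and by $O(n^{-m-j+1})$ if $j\ge1$. Summing over the $2^L$ words gives

$$H^2\le\sum_w\frac{(P(w)-Q(w))^2}{P(w)}\le C_{d,L}\,n^{-(2m-1)}=C_{d,L}\,n^{-(4d-3)}.\qquad∎$$

## References

[1] E. Neher and B. Sakmann, "Single-channel currents recorded from membrane of denervated frog muscle fibres," *Nature*, vol. 260, pp. 799–802, 1976.

[2] S. H. Chung, V. Krishnamurthy, and J. B. Moore, "Adaptive processing techniques based on hidden Markov models for characterizing very small channel currents buried in noise and deterministic interferences," *Phil. Trans. Roy. Soc. Lond. B*, vol. 334, pp. 357–384, 1991.

[3] V. Krishnamurthy and G. G. Yin, "Controlled hidden Markov models for dynamically adapting patch clamp experiment to estimate Nernst potential of single-ion channels," *IEEE Trans. NanoBiosci.*, vol. 5, no. 2, 2006.

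[4] S. Andradóttir, "A method for discrete stochastic optimization," *Manage. Sci.*, vol. 41, no. 12, pp. 1946–1961, 1995.

[5] D. Blackwell and L. Koopmans, "On the identifiability problem for functions of finite Markov chains," *Ann. Math. Statist.*, vol. 28, pp. 1011–1015, 1957.

[6] J. W. Carlyle, "Reduced forms for stochastic sequential machines," *J. Math. Anal. Appl.*, vol. 7, pp. 167–175, 1963.

[7] A. Paz, *Introduction to Probabilistic Automata*. New York: Academic, 1971.

[8] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, pp. 3807–3820, 2009.

[9] K. Abraham, E. Gassiat, and Z. Naulet, "Fundamental limits for learning hidden Markov model parameters," *IEEE Trans. Inf. Theory*, vol. 69, no. 3, 2023, arXiv:2106.12936.

[10] D. Hsu, S. M. Kakade, and T. Zhang, "A spectral algorithm for learning hidden Markov models," *J. Comput. Syst. Sci.*, vol. 78, no. 5, pp. 1460–1480, 2012.

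[11] Q. Liu, A. Chung, C. Szepesvári, and C. Jin, "When is partially observable reinforcement learning not scary?" in *Proc. Conf. Learning Theory*, 2022.

[12] T. Pham, D. Le, A. Rinaldo, and N. Ho, "The statistical geometry of latent recovery in hidden Markov models," arXiv:2611.00680, 2026.

[13] S. Kiefer and A. P. Sistla, "Distinguishing hidden Markov chains," in *Proc. ACM/IEEE Symp. Logic in Computer Science*, 2016, arXiv:1507.02314.

[14] J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni, "RL in latent MDPs is tractable: Online guarantees via off-policy evaluation," in *Advances in Neural Information Processing Systems*, vol. 37, 2024, pp. 82726–82756.

[15] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, pp. 663–717, 1994.

[16] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*. Princeton, NJ: Princeton Univ. Press, 1956, pp. 129–153.

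[17] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, no. 4, pp. 1981–2007, 2020.

[18] J. Bochi, "Inequalities for numerical invariants of sets of matrices," *Linear Algebra Appl.*, vol. 368, pp. 71–81, 2003.

[19] J. Epperlein and F. Wirth, "The joint spectral radius is pointwise Hölder continuous," *Linear Algebra Appl.*, vol. 704, 2025.
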